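# A SHORT PROOF OF THE BOOTSTRAP BAHADUR REPRESENTATION FOR CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

SUMMARY. Gangopadhyay and Sen (1988) gave an almost sure Bahadur representation for bootstrapped nearest neighbor and uniform kernel estimators of a conditional quantile at a fixed point. It is derived here from one elementary bound on uniform spacings. We assume that the covariate density is positive and twice differentiable at the point, and that the conditional law has a positive density at the quantile and satisfies local Lipschitz bounds. The representation holds uniformly over neighborhoods containing of order $n^{4/5-2\delta}$ observations, $0\le\delta<2/5$, with a slightly smaller remainder than the original one. The bootstrap limit laws follow. If $\delta>0$ and the conditional distribution function is twice differentiable in the covariate, so does the asymptotic validity of the confidence intervals.

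## 1. INTRODUCTION

Consider independent copies $(X_i,Z_i)$, $i\ge1$, of a pair $(X,Z)$ of real random variables, and write $G(z|x)$ for the distribution function (d.f.) of $Z$ given $X=x$. For any d.f. $H$, put $H^{-1}(u)=\inf\{z:H(z)\ge u\}$. With $x_0$ and $p\in(0,1)$ fixed and $G=G(\cdot|x_0)$, the parameter of interest is

$$\xi_0=G^{-1}(p). \tag{1.1}$$

It is estimated by the sample $p$-quantile of the responses whose covariates are closest to $x_0$. Bhattacharya and Gangopadhyay (1988) obtained a Bahadur (1966) representation for this estimator. Gangopadhyay and Sen (1988), referred to below as GS, obtained one for its bootstrap version. This is their Theorem 2.5, from which their Theorems 2.6–2.8 are deduced.

The proof in GS starts from five lemmas on the original sample, whose proofs are referred to other papers. It adds a grid argument for the oscillation of the bootstrap empirical d.f., a localization of the bootstrap quantile, and two replacements of the leading term. Later, Lee, Song and Whang (2015) treated bootstrapped local polynomial estimators by convexity, maximal inequalities and Poissonization. Their representation is uniform in several other parameters, but holds in probability and for one bandwidth sequence. For bootstrap quantiles without covariates, see Babu and Singh (1984) and Zuo (2015).

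Our aim is a short proof of the theorem of GS that uses none of these results. The estimator and its bootstrap version are two order statistics of the *same* sample, and that sample is exactly i.i.d. once the radius of the neighborhood is given. Their difference is therefore a spacing, and a spacing is nearly proportional to the number of ranks it spans. The same fact, applied to the uniform variables that drive the resampling, shows that this number of ranks is nearly a centered binomial count. No grid and no expansion of the bias are needed.

The ingredients are known, and only their combination is offered as new. That the rank of a bootstrap quantile is distribution free goes back to Efron (1979), and resampling through uniform variables was used by Bickel and Freedman (1981). Conditioning on the radius is due to Kaufmann and Reiss (1992). Bugni, Canay and Kim (2026) use it to compare the neighbors with a sample from $G$, and Goldman and Kaplan (2016) also apply order statistic methods to the local sample. Lemma 3.1 is a crude relative of the oscillation bounds of Stute (1982).

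Section 2 states the results. The representations are proved in Section 3 and their distributional consequences in Section 4. Section 5 contains two remarks.

*AMS Subject Classifications:* 62G09, 62G20, 62G30.

*Keywords and Phrases:* Bahadur representation, bootstrap, conditional quantile, nearest neighbors, uniform kernel, uniform spacings.

## 2. THE MAIN RESULTS

We work under the following conditions.

**[A1]** $X$ has a density $f$ which is twice differentiable at $x_0$, and $f_0=f(x_0)>0$.

**[A2]** There are $\epsilon,L>0$ such that, for $|x-x_0|\le\epsilon$, the d.f. $G(\cdot|x)$ has a density $g(z|x)$ on $|z-\xi_0|\le\epsilon$, with $g_0=g(\xi_0|x_0)>0$ and

$$|G(\xi_0|x)-p|\le L|x-x_0|,\qquad |g(z|x)-g_0|\le L(|z-\xi_0|+|x-x_0|). \tag{2.1}$$

The hypotheses of GS imply both. They contain [A1], they bound $\partial g/\partial z$ near $(x_0,\xi_0)$, and they make $G(\xi_0|\cdot)$ and $g(\xi_0|\cdot)$ twice differentiable at $x_0$.

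Fix $0\le\delta<2/5$ (GS take $0<\delta<1/10$), and put $\nu=n^{4/5-2\delta}$ and $\ell=\log n$. With $[\cdot]$ denoting the integer part, $0<a<b$ and $0<c<d$, let

$$I_n(a,b)=\{k:[a\nu]\le k\le[b\nu]\},\qquad J_n(c,d)=[c\nu/n,\ d\nu/n].$$

The distances $Y_i=|X_i-x_0|$ have a continuous d.f. $F_Y$ and order statistics $Y_{n1}<\dots<Y_{nn}$. Let $Z_{(1)}\le\dots\le Z_{(k)}$ be the ordered responses of the $k$ nearest neighbors of $x_0$, and let $\hat G_{nk}$ be their empirical d.f. The nearest neighbor estimator is

$$\hat\xi_{nk}=Z_{(m)},\qquad m=[kp].$$

Its bootstrap version $\hat\xi^*_{nk}$ is the $m$th smallest of $Z_1^*,\dots,Z_k^*$, which are i.i.d. from $\hat G_{nk}$ given the data. The kernel estimators $\tilde\xi_{nh}$ and $\tilde\xi^*_{nh}$ are obtained by taking $k=K_n(h)=\#\{i\le n:Y_i\le h/2\}$.

Recall the randomized probability transform (see Rüschendorf, 2009). If $T$ has d.f. $H$ and $W$ is an independent uniform variable on $(0,1)$, then

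$$V=H(T-)+W\{H(T)-H(T-)\}\ \text{ is uniform, and }\ T=H^{-1}(V)\ \text{ a.s.} \tag{2.2}$$

Applying this given the data, on an enlarged probability space, we may write any resample as

$$Z_i^*=\hat G_{nk}^{-1}(U_i)=Z_{(\lceil kU_i\rceil)}, \tag{2.3}$$

where $U_1,U_2,\dots$ are i.i.d. uniform and independent of the data. Formula (2.3) also supplies further draws for $i>k$. The sequence $(U_i)$ may change with $(n,k)$. Unless stated otherwise, the dependence between these sequences is arbitrary.

The leading term of the representation involves

$$S_r=\sum_{i=1}^r\{1(Z_i^{0*}>\xi_0)-(1-p)\},$$

where either

$$\text{(i)}\ \ Z_i^{0*}=G^{-1}(U_i)\qquad\text{or}\qquad\text{(ii)}\ \ Z_i^{0*}=G^{-1}\{\hat G_{nk}(Z_i^*)\}. \tag{2.4}$$

GS define these variables by (ii) and assert that they are i.i.d. with d.f. $G$. That assertion needs a correction, since (ii) takes at most $k$ values. It is true of (i). We prove the representations for both choices.

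**THEOREM 2.1.** *Assume [A1] and [A2]. For either choice in (2.4),*

$$\hat\xi^*_{nk}-\hat\xi_{nk}=\frac{S_k}{kg_0}+R_{nk},\qquad \max_{k\in I_n(a,b)}|R_{nk}|=O\big(n^{-3/5+3\delta/2}(\log n)^{3/4}\big)\quad a.s.$$

Let $\sigma^2=p(1-p)/g_0^2$, and let $B$ be a standard Wiener process.

**THEOREM 2.2.** *Assume [A1] and [A2], and suppose that for each $n$ the same sequence $(U_i)$ is used for all $k$. Then, conditionally on almost every data sequence,*

$$\big\{\sqrt\nu\,(\hat\xi^*_{n,[t\nu]}-\hat\xi_{n,[t\nu]})\big\}_{a\le t\le b}\ \xrightarrow{\ \mathcal D\ }\ \{\sigma B(t)/t\}_{a\le t\le b}$$

*in $D[a,b]$. For fixed $t$, the limit $N(0,\sigma^2/t)$ holds without the restriction on $(U_i)$.*

**THEOREM 2.3.** *Assume [A1] and [A2]. Let $\kappa=[nhf_0]$, and form $S_\kappa$ from the draws attached to $k=K_n(h)$. For either choice in (2.4),*

$$\tilde\xi^*_{nh}-\tilde\xi_{nh}=\frac{S_\kappa}{\kappa g_0}+\tilde R_{nh},\qquad \sup_{h\in J_n(c,d)}|\tilde R_{nh}|=O\big(n^{-3/5+3\delta/2}(\log n)^{3/4}\big)\quad a.s.$$

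**THEOREM 2.4.** *Under the assumptions of Theorem 2.2, conditionally on almost every data sequence,*

$$\big\{\sqrt\nu\,(\tilde\xi^*_{n,t\nu/n}-\tilde\xi_{n,t\nu/n})\big\}_{c\le t\le d}\ \xrightarrow{\ \mathcal D\ }\ \{\sigma f_0^{-1/2}B(t)/t\}_{c\le t\le d}$$

*in $D[c,d]$. For fixed $t$, the limit $N(0,\sigma^2/(tf_0))$ holds without the restriction on $(U_i)$.*

These correspond to Theorems 2.5–2.8 of GS, whose remainders have $\log n$ in place of $(\log n)^{3/4}$. The limit laws differ from the printed ones in two respects.

First, GS do not say how the resamples for different $k$ are linked. A process limit requires this: independent resamples would give independent limits at distinct $t$. Second, their kernel variance has $f_0^2$ where ours has $f_0$. The first power is the one implied by their own representation (2.28).

**COROLLARY 2.1.** *Assume [A1] and [A2], let $\delta>0$, and let $G(\xi_0|\cdot)$ be twice differentiable at $x_0$. Fix $t>0$, take $k=[t\nu]$, and let $\gamma_u^*$ be the $u$-quantile of $\hat\xi^*_{nk}-\hat\xi_{nk}$ given the data. Then, for $0<\alpha<1$,*

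$$P\{\hat\xi_{nk}-\gamma^*_{1-\alpha/2}\le\xi_0\le\hat\xi_{nk}-\gamma^*_{\alpha/2}\}\to1-\alpha.$$

*The same is true of the kernel estimator with $h=t\nu/n$.*

## 3. BAHADUR REPRESENTATION THROUGH SPACINGS

Given $k\le n$ distinct points of $(0,1)$, let $N(t)$ count those in $[0,t]$. Call the points *regular* if

$$\big|k(t-s)-\{N(t)-N(s)\}\big|\le55\Big(\sqrt{\ell\,|N(t)-N(s)|}+\ell\Big)\quad\text{for all }s,t\in[0,1]. \tag{3.1}$$

**Lemma 3.1.** *For $n\ge4$ and $1\le k\le n$, an i.i.d. uniform sample of size $k$ is regular with probability at least $1-2n^{-4}$.*

*Proof.* Denote the order statistics by $U_{(i)}$, with $U_{(0)}=0$ and $U_{(k+1)}=1$. Put $x_r=18(\sqrt{r\ell}+\ell)$, so that $x_r^2\ge6\ell(2r+3x_r)$.

By Bernstein's inequality, a binomial variable with mean $\mu$ deviates from $\mu$ by at least $x$ in a given direction with probability at most $\exp\{-x^2/(2\mu+x)\}$. For $1\le r\le k$, we have $U_{(r)}\le t$ if and only if $N(t)\ge r$. Take $t=(r\pm x_r)/k$, noting that a value outside $(0,1)$ corresponds to an empty tail. This gives

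$$P\{|kU_{(r)}-r|>x_r\}\le2\exp\{-x_r^2/(2r+3x_r)\}\le2n^{-6}.$$

The bound is trivial for $r=k+1$.

The $k+1$ spacings are exchangeable, so $U_{(j)}-U_{(i)}$ has the law of $U_{(j-i)}$. There are at most $n^2$ pairs $i<j$. Hence, with probability at least $1-2n^{-4}$,

$$|k(U_{(j)}-U_{(i)})-(j-i)|\le x_{j-i}\qquad(0\le i\le j\le k+1).$$

In particular, no spacing exceeds $(1+x_1)/k\le37\ell/k$. For $s\le t$, take $i=N(s)$ and $j=N(t)$. Then $t-s$ differs from $U_{(j)}-U_{(i)}$ by at most the largest spacing, and (3.1) follows. ∎

For $y>0$, define $H_y(z)=P(Z\le z\mid |X-x_0|<y)$.

**Lemma 3.2** (Kaufmann and Reiss, 1992). *Let $1\le k<n$. Given $Y_{n,k+1}=y$, the responses of the $k$ nearest neighbors, listed in their original order, are i.i.d. with d.f. $H_y$. The same holds given $K_n(h)=k$, with $y=h/2$.*

*Proof.* Fix a set $A$ of $k$ indices. Condition on the observations outside $A$, and let $y$ be their smallest distance from $x_0$. The set $A$ indexes the $k$ nearest neighbors exactly when $Y_i<y$ for all $i\in A$. Conditioning on this product event leaves the responses in $A$ independent, each with d.f. $H_y$. This law depends only on $y=Y_{n,k+1}$, which proves the first claim. For the second, condition on the product event that $Y_i\le h/2$ exactly for $i\in A$. ∎

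**Lemma 3.3.** *Assume [A1] and [A2]. As $\eta\downarrow0$, uniformly for $0<y\le\eta$ and $u,v\in[p-\eta,p+\eta]$,*

$$g_0\{H_y^{-1}(v)-H_y^{-1}(u)\}=(v-u)\{1+O(\eta)\}, \tag{3.2}$$

$$g_0\{H_y^{-1}(v)-\xi_0\}=\{v-H_y(\xi_0)\}\{1+O(\eta)\}. \tag{3.3}$$

*Proof.* Put $w=2(L+2)\eta/g_0$, and average (2.1) over the law of $X$ given $|X-x_0|<y$. For small $\eta$, this shows that $|H_y(\xi_0)-p|\le L\eta$, and that $H_y$ has density $g_0+O(\eta)\ge g_0/2$ on $[\xi_0-w,\xi_0+w]$. Therefore

$$H_y(\xi_0-w)<p-\eta,\qquad H_y(\xi_0+w)>p+\eta.$$

So $H_y^{-1}(u)$ and $H_y^{-1}(v)$ lie in this interval, and $H_y$ maps them to $u$ and $v$. Integrating the density between the relevant points gives both formulas. ∎

**Proof of Theorem 2.1.** Put $\rho=\nu^{1/4}\ell^{3/4}$, so that the asserted remainder is $O(\rho/\nu)$. The right side of (3.1) is $O(\sqrt{\nu\ell})$ when the count is $O(\nu)$, and it is $O(\rho)$ when the count is $O(\sqrt{\nu\ell})$.

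For $k\in I_n(a,b)$, let $y=Y_{n,k+1}$. By Lemma 3.2 and (2.2), there is an i.i.d. uniform sample $V_1,\dots,V_k$, depending on $(n,k)$, such that $Z_{(i)}=H_y^{-1}(V_{(i)})$. Consider the uniform samples

$$\{F_Y(Y_i)\}_{i\le n},\qquad\{V_i\}_{i\le k},\qquad\{U_i\}_{i\le k}\qquad(k\in I_n(a,b)).$$

There are at most $2n+1$ of them. By Lemma 3.1 and the Borel–Cantelli lemma, almost surely all are regular for all large $n$. The rest of the argument is deterministic, and its bounds are uniform in $k$.

*The radius.* Apply (3.1) to the first sample with $s=0$ and $t=F_Y(y)$. The count is $k+1$, so $nF_Y(y)=O(\nu)$. Since $F_Y(x)\sim2f_0x$ as $x\downarrow0$, and $\nu\le n^{4/5}$,

$$y=O(\nu/n)=O(\nu^{-1/4}). \tag{3.4}$$

*From values to ranks.* The map (2.3) is nondecreasing in $U_i$, so

$$\hat\xi^*_{nk}=Z_{(j)},\qquad j=\lceil kU_{(m)}\rceil.$$

By (3.1) with $s=0$, both $kU_{(i)}$ and $kV_{(i)}$ equal $i+O(\sqrt{\nu\ell})$ for all $i\le k$. Thus $j-m=O(\sqrt{\nu\ell})$, and each of $V_{(j)},V_{(m)},V_{(m+1)}$ is $p+O(\nu^{-1/4})$. Use (3.2) with $\eta$ a constant multiple of $\nu^{-1/4}$, and then (3.1) between $V_{(m)}$ and $V_{(j)}$:

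$$\begin{aligned}kg_0(\hat\xi^*_{nk}-\hat\xi_{nk})&=k(V_{(j)}-V_{(m)})\{1+O(\nu^{-1/4})\}\\&=\{j-m+O(\rho)\}\{1+O(\nu^{-1/4})\}\\&=j-m+O(\rho).\end{aligned} \tag{3.5}$$

Formula (3.2) also shows that $Z_{(m)}<Z_{(m+1)}$.

*From ranks to the sum.* We have $G^{-1}(u)\le\xi_0$ if and only if $u\le p$. Moreover,

$$\hat G_{nk}(Z_i^*)\le p\iff Z_i^*<Z_{(m+1)}\iff U_i\le m/k.$$

Hence, with $q=p$ in case (i) of (2.4) and $q=m/k$ in case (ii),

$$S_r=\sum_{i=1}^r\{p-1(U_i\le q)\}\qquad(r\ge1). \tag{3.6}$$

Let $N$ be the counting function of $U_1,\dots,U_k$, so that $S_k=kp-N(q)$. By (3.1) with $s=0$, we have $m-N(q)=O(\sqrt{\nu\ell})$. So (3.1) between $q$ and $U_{(m)}$ gives

$$k(U_{(m)}-q)=m-N(q)+O(\rho). \tag{3.7}$$

The left side is $j-m+O(1)$, and the right side is $S_k+O(\rho)$. Substituting in (3.5) and dividing by $kg_0$ proves the theorem. ∎

**Proof of Theorem 2.3.** Write $k=K_n(h)$. The bounds below hold almost surely for large $n$, uniformly in $h\in J_n(c,d)$. Since $F_Y$ is strictly increasing near zero, regularity of $\{F_Y(Y_i)\}_{i\le n}$ gives

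$$|k-nF_Y(h/2)|\le55(\sqrt{k\ell}+\ell)\le k/2+O(\ell).$$

By [A1], $nF_Y(h/2)=nhf_0+O(nh^3)=\kappa+O(\sqrt\nu)$. It follows first that $k=O(\nu)$, and then that

$$k-\kappa=O(\sqrt{\nu\ell}). \tag{3.8}$$

Thus $k\in I_n(cf_0/2,\,2df_0)$, and Theorem 2.1 applies. It remains to replace $S_k/k$ by $S_\kappa/\kappa$.

Fix a nonrandom $k$ in this range. The summands on the right of (3.6) are independent, have range of length one, and have mean $p-q\in[0,1/k)$. By Hoeffding's (1963) inequality, a sum of $r$ of them differs from its mean by more than $\sqrt{3r\ell}$ with probability at most $2n^{-6}$. There are at most $n^3$ choices of $k$ and of a block of consecutive indices in $\{1,\dots,n\}$. So almost surely, for large $n$ and all these $k$,

$$|S_{i+r}-S_i|\le\sqrt{3r\ell}+r/k\qquad(0\le i\le i+r\le n).$$

Return to $k=K_n(h)$. By (3.8), we get $S_k-S_\kappa=O(\rho)$ and $S_\kappa=O(\sqrt{\nu\ell})$. Therefore

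$$\frac{S_k}{k}-\frac{S_\kappa}{\kappa}=\frac{S_k-S_\kappa}{k}+\frac{(\kappa-k)S_\kappa}{k\kappa}=O(\rho/\nu)+O(\ell/\nu)=O(\rho/\nu).\qquad∎$$

## 4. PROOFS OF THEOREMS 2.2 AND 2.4 AND OF THE COROLLARY

**Proof of Theorems 2.2 and 2.4.** Use choice (i) in (2.4). The remainders in Theorems 2.1 and 2.3, multiplied by $\sqrt\nu$, tend uniformly to zero almost surely. They therefore do so with conditional probability one for almost every data sequence.

With a common sequence $(U_i)$, the sums $S_r$ form a single random walk, independent of the data, whose steps have mean zero and variance $p(1-p)$. By Donsker's theorem,

$$\frac{\sqrt\nu\,S_{[t\nu]}}{[t\nu]\,g_0}\ \xrightarrow{\ \mathcal D\ }\ \frac{\sigma B(t)}{t}$$

on every compact subinterval of $(0,\infty)$. This gives the process limit in Theorem 2.2.

For $h=t\nu/n$ we have $\kappa=[tf_0\nu]$. The kernel limit is therefore $\sigma B(tf_0)/(tf_0)$, which as a process has the law of $\sigma f_0^{-1/2}B(t)/t$.

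Finally, the conditional law of one resample does not depend on how it is linked to the others. This gives the statements for fixed $t$. ∎

**Proof of Corollary 2.1.** The additional differentiability gives

$$f(x)\{G(\xi_0|x)-p\}=f_0G_x(\xi_0|x_0)(x-x_0)+O((x-x_0)^2).$$

The linear term integrates to zero over $|x-x_0|<y$, so $H_y(\xi_0)=p+O(y^2)$. By (3.4), $\sqrt\nu\,y^2=O(n^{-5\delta})\to0$. Hence (3.3) yields

$$\sqrt k\,g_0(\hat\xi_{nk}-\xi_0)=\{\sqrt k\,(V_{(m)}-p)+o(1)\}\{1+o(1)\}\quad\text{a.s.}$$

Apply (3.7) to the regular sample $(V_i)$ with $q=p$. The binomial central limit theorem then gives

$$\sqrt k\,(\hat\xi_{nk}-\xi_0)\xrightarrow{\ \mathcal D\ }N(0,\sigma^2). \tag{4.1}$$

In the kernel case, condition on $K_n(h)=k$, and construct $(V_i)$ from the second part of Lemma 3.2 with $y=h/2$. This sample is regular with conditional probability at least $1-2n^{-4}$. The same calculation gives (4.1) conditionally, along every sequence $k\sim tf_0\nu$. By (3.8) and bounded convergence, $\sqrt\nu\,(\tilde\xi_{nh}-\xi_0)$ tends in law to $N(0,\sigma^2/(tf_0))$.

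In both cases, the sampling limit equals the bootstrap limit in Theorem 2.2 or 2.4. Its d.f. is continuous and strictly increasing, so $\sqrt\nu\,\gamma_u^*$ converges almost surely to its $u$-quantile. Slutsky's theorem gives the stated coverage. ∎

## 5. REMARKS

1. The bias is absent from (3.5) because both order statistics come from the same d.f. $H_y$. This is why the Lipschitz bounds (2.1) suffice for Theorems 2.1–2.4, and why $\delta=0$ is allowed there. The condition $\delta>0$ enters only when the estimator is compared with $\xi_0$. The results on the original sample that GS state without proof (their Theorems 2.1–2.4) are not used, and only their one-dimensional normal limits have been derived here.

2. The oscillation bound on which the proof in GS rests (their Theorem 3.1) is not needed, but it too follows from regularity. Let $N_V$ and $N_U$ be the counting functions of the two samples. Then $k\hat G_{nk}=N_V\circ H_y$, and the bootstrap empirical d.f. satisfies $k\hat G^*_{nk}=N_U\circ\hat G_{nk}$. Also, (3.1) implies $|N(t)-N(s)|\le2k|t-s|+O(\ell)$. If $z,z'\in[\xi_0-\epsilon,\xi_0+\epsilon]$ and $|z-z'|=O(\nu^{-1/2}\ell)$, the increments of both counts are therefore $O(\nu^{1/2}\ell)$. One more application of (3.1) gives
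$$\hat G^*_{nk}(z)-\hat G^*_{nk}(z')-\hat G_{nk}(z)+\hat G_{nk}(z')=O(n^{-3/5+3\delta/2}\log n)\quad\text{a.s.},$$
uniformly in such $z,z'$ and in $k\in I_n(a,b)$.
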